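# A short convergence proof for event-triggered distributed optimization in sensor networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event triggering lets the nodes of a sensor network solve an optimization problem while transmitting only when a local threshold is reached. Wan and Lemmon gave such thresholds for the data gathering problem. Their convergence theorem assumes twice differentiable, strictly increasing, strictly concave utilities, a full rank routing matrix, fixed positive penalty parameters and zero multiplier estimates. It says that data rates which obey the thresholds for all $t\ge0$ converge to the minimizer of the augmented Lagrangian. This paper gives a short, self-contained proof under the same hypotheses. The thresholds imply that the sampling error is no larger than the velocity. Expanding one square turns this fact into a differential inequality for the optimality gap alone, so no invariance argument is needed. The same inequality bounds the gap at time $t$ by $2D^2/t$, where $D$ is the diameter of the initial sublevel set.

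## 1. INTRODUCTION

Rate allocation in a sensor network is often posed as a network utility maximization (NUM) problem [1] [2]. Distributed methods such as dual decomposition [3] exchange messages at every iteration, which is costly for battery powered nodes. Wan and Lemmon [1] proposed an event-triggered alternative, in which a node keeps using the last message it received until the sender's threshold calls for a new one. Their main result [1, Theorem 5.1] is the convergence of this scheme. Related algorithms are developed in [4] [5].

Existing convergence arguments in event-triggered control usually rely on a strict margin. The sampling error may cancel only a fixed fraction of the decrease of a Lyapunov function [6] [7]. The thresholds of [1] need not leave such a margin. The proof in [1] shows that the Lagrangian does not increase, and then passes to convergence by a brief appeal to the states at which its derivative vanishes.

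This paper presents a direct proof of the full theorem. The observation behind it is that the first estimate in [1] discards a square, and that this square controls the distance of the Lagrangian from its minimum value. If the square is kept, convergence follows from three one-line estimates. We know of no simpler proof of the theorem.

The ingredients have earlier sources. The Lyapunov function and the counting estimate for the sampling error come from [1], and we prove the latter again in one line. Bounding a gradient error by a fraction $\theta<1$ of the inexact gradient is a condition studied by Carter [8] and by Byrd et al. [9]; see [10] for its history. Expanding the square of that condition is a known device in this literature [9]. The last step, in which the reciprocal of the optimality gap grows linearly, is the textbook analysis of gradient descent [11, Section 2.1.5]. Our contribution is to see that these steps still work at $\theta=1$ for the projected flow, and that they suffice for the theorem.

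Section 2 sets up the problem and the algorithm, and section 3 reviews the existing arguments. The theorem is stated in section 4. Section 5 gives an example with no margin, and section 6 concludes. The proof is in the appendix.

## 2. PROBLEM FORMULATION

### 2.1 Data gathering

Each node $i\in\mathcal V=\{1,\dots,N\}$ sends data at rate $x_i\ge0$ and has a utility function $U_i$. The routing matrix $A\in\{0,1\}^{N\times N}$ has $A_{ji}=1$ when node $j$ carries the traffic of node $i$. Its $j$th row is $a_j^T$. We write

$$\mathcal L_i=\{j:A_{ji}=1\},\qquad \mathcal S_j=\{i:A_{ji}=1\},\qquad \overline L=\max_i|\mathcal L_i|,\qquad \overline S=\max_j|\mathcal S_j|.$$

For a constant capacity vector $c$, the NUM problem is

$$\begin{array}{rl}\text{maximize:}&U(x)=\sum_{i\in\mathcal V}U_i(x_i)\\ \text{subject to:}&Ax\le c,\quad x\ge0.\end{array}\tag{1}$$

The algorithm approximates problem 1 by minimizing the augmented Lagrangian $L(x;\lambda,w)$ of [1] over $x\ge0$, with multiplier estimates $\lambda=0$ and fixed penalty parameters $w_j>0$. This function is

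$$F(x)=L(x;0,w)=-U(x)+\sum_{j\in\mathcal V}\frac{1}{2w_j}\max\{0,\,a_j^Tx-c_j\}^2.\tag{2}$$

Its gradient is $\nabla F=-\nabla U+A^T\mu$, where

$$\mu_j=\max\{0,\,a_j^Tx-c_j\}/w_j\tag{3}$$

is the *link state* of node $j$.

### 2.2 Event-triggered algorithm

Node $i$ follows the projected gradient, with sampled link states $\hat\mu_j$ in place of the current ones. From an initial rate $x_i(0)\ge0$,

$$x_i(t)=x_i(0)+\int_0^t z_i(s)\,ds,\qquad z_i=\Big(U_i'(x_i)-\sum_{j\in\mathcal L_i}\hat\mu_j\Big)^+_{x_i}.\tag{4}$$

Here $(v)^+_{x_i}$ equals $0$ if $x_i=0$ and $v<0$, and equals $v$ otherwise. This projection keeps the rates nonnegative. The velocity $z_i$ is called the *user state*.

Link states and user states are sampled at instants $\{T_j^L[\ell]\}$ and $\{T_i^S[\ell]\}$, and are held in between:

$$\begin{aligned}\hat\mu_j(t)&=\mu_j(T_j^L[\ell]),&&t\in[T_j^L[\ell],T_j^L[\ell+1]),\\ \hat z_i(t)&=z_i(T_i^S[\ell]),&&t\in[T_i^S[\ell],T_i^S[\ell+1]).\end{aligned}\tag{5}$$

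For a constant $0<\rho<1$, the instants are required to maintain the thresholds

$$\rho\hat z_i^2\le z_i^2,\qquad i\in\mathcal V,\tag{6}$$

$$\overline L\,\overline S\,(\mu_j-\hat\mu_j)^2\le\frac{\rho}{\overline L}\sum_{i\in\mathcal S_j}\hat z_i^2,\qquad j\in\mathcal V.\tag{7}$$

These are equations 31 and 32 of [1].

We make explicit two conventions that are implicit in [1]. First, the result concerns $t\to\infty$, so the sampling intervals are understood to cover $[0,\infty)$. Second, the domain of $U_i$ may be $[0,\infty)$ or, as for $U_i=\alpha_i\log x_i$, the interval $(0,\infty)$. In the latter case equation 4 presupposes $x_i(t)>0$, and we let $U_i(0)$ denote the limit of $U_i$ at zero, which may be $-\infty$. In both cases $F$ is a continuous map from the closed orthant to $(-\infty,\infty]$.

## 3. EXISTING CONVERGENCE ARGUMENTS

Let $e=A^T(\mu-\hat\mu)$ be the error that sampling introduces into the gradient. The proof in [1] begins with

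$$-\frac{d}{dt}F(x(t))\ge\tfrac12\|z\|^2-\tfrac12\|e\|^2.\tag{8}$$

Eight further numbered formulas bound the right side from below by half the total slack in equations 6 and 7. This shows that $F$ does not increase. The proof then asserts that the derivative vanishes only when $z=\hat z=0$ and $\mu=\hat\mu$, and concludes that the minimizer is asymptotically stable.

That last step needs more than the lower bound provides. The total slack is zero whenever all thresholds are tight, whatever the size of $z$. Moreover, the derivative depends on the held samples as well as on $x$, so the Lyapunov and invariance theorems for autonomous differential equations do not apply as they stand.

Srivastava et al. [7] give a short descent argument for a related algorithm. Their trigger enforces $\|e\|\le\theta\|z\|$ with $\theta<1$, so the objective decreases at a rate of at least a constant times $\|z\|^2$. Section 5 shows that neither property follows from equations 6 and 7.

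## 4. CONVERGENCE OF THE EVENT-TRIGGERED ALGORITHM

The following is Theorem 5.1 of [1], with a rate added to its conclusion. It is proved in the appendix.

**THEOREM 4.1.** *Let each $U_i$ be twice differentiable, strictly increasing and strictly concave, and let $A$ have full rank. Fix $\lambda=0$, $w>0$ and $0<\rho<1$. Suppose that equations 4–7 hold for all $t\ge0$. Then $F=L(\,\cdot\,;0,w)$ has a unique minimizer $x^*$ on the nonnegative orthant, and $x(t)\to x^*$ as $t\to\infty$.*

*Moreover, the set $K=\{y\ge0:F(y)\le F(x(0))\}$ has finite diameter $D$, and*

$$F(x(t))-F(x^*)\le\frac{2D^2}{t}\qquad\text{for all }t>0.\tag{9}$$ ■

The proof measures progress by $q=z-e$ instead of by the velocity $z$. Away from the boundary of the orthant, $q$ is the true negative gradient $-\nabla F(x)$. The thresholds give $\|e\|\le\|z\|$, which says that $z$ is at least as close to $q$ as it is to the origin. Equivalently,

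$$q^Tz\ge\tfrac12\|q\|^2.$$

The left side is the rate at which $F$ decreases. The right side is exactly the term omitted from equation 8, and by convexity it is small only when $F$ is near its minimum.

As in [1], the theorem takes the sampling instants as given. It does not assert a lower bound on the time between events.

## 5. EXAMPLE

This section shows that the hypotheses of Theorem 4.1 allow the margin to vanish. Take $N=1$, $A=1$, $U(x)=\log x$, $c=3/2$, $w=1$, $\rho=1/4$ and $x(0)=1$. Then $\overline L=\overline S=1$ and $x^*=2$. Sample both states at $t=0,\,3/2,\,5/2,\,7/2,\dots$

On $[0,3/2)$ the held values are $\hat\mu=0$ and $\hat z=1$, so $x(t)=\sqrt{1+2t}<2$. Hence $z=1/x>1/2$ and $0\le\mu<1/2$, and both thresholds hold. From $t=3/2$ onward we have $x=2$, $\mu=\hat\mu=1/2$ and $z=\hat z=0$, and both thresholds hold with equality.

As $t$ increases to $3/2$, both $z$ and $e=\mu$ tend to $1/2$, while $-\frac{d}{dt}F=z(z-e)$ tends to zero. So there is no $\theta<1$ with $|e|\le\theta|z|$ along this trajectory, and no $\kappa>0$ with $-\frac{d}{dt}F\ge\kappa z^2$. The bound $-\frac{d}{dt}F\ge\frac12(z-e)^2$ holds throughout.

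## 6. CONCLUSION

This paper proves the convergence theorem of Wan and Lemmon under its original hypotheses, and adds a $1/t$ bound on the gap in the augmented Lagrangian. The network and the thresholds enter the descent argument only through the inequality $\|e\|\le\|z\|$. Any other message-passing rule that maintains this inequality along equation 4 for all time therefore has the same guarantee.

## 7. APPENDIX

### 7.1 Proof of Theorem 4.1

*Proof.* Each $U_i$ lies below a tangent line. The penalty in equation 2 grows quadratically on the orthant, because every column of the full rank matrix $A$ contains a $1$. So $K$ is compact, and the strictly convex function $F$ has a unique minimizer $x^*\in K$. Let $V(t)=F(x(t))-F(x^*)$. This function is locally absolutely continuous, since $x(t)$ is and $F$ is $C^1$ where the $U_i$ are differentiable.

Put $d=\mu-\hat\mu$ and $e=A^Td$. By the Cauchy–Schwarz inequality and equations 7 and 6,

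$$\|e\|^2\le\overline L\sum_i\sum_{j\in\mathcal L_i}d_j^2\le\sum_j\overline L\,\overline S\,d_j^2\le\frac1{\overline L}\sum_j\sum_{i\in\mathcal S_j}z_i^2\le\|z\|^2.\tag{10}$$

The second and last steps use that each $j$ lies in at most $\overline S$ of the sets $\mathcal L_i$, and each $i$ in at most $\overline L$ of the sets $\mathcal S_j$.

Let $q=z-e$, and let $n=z-(\nabla U(x)-A^T\hat\mu)$ be the correction made by the projection in equation 4. Then $\nabla F(x)=n-q$. Also $n\ge0$, and $n_i>0$ only if $x_i=z_i=0$, so $n^Tx=n^Tz=0$. For almost every $t$, equation 10 now gives

$$-\dot V=q^Tz=\tfrac12\big(\|q\|^2+\|z\|^2-\|e\|^2\big)\ge\tfrac12\|q\|^2.\tag{11}$$

In particular $V$ is nonincreasing, and $x(t)$ stays in $K$. By convexity and $n^Tx^*\ge0$,

$$V\le(n-q)^T(x-x^*)\le q^T(x^*-x)\le D\|q\|.\tag{12}$$

Equations 11 and 12 give $V^2\le-2D^2\dot V$. If $V(t)>0$, then $D>0$ and $V>0$ on $[0,t]$, so $\frac{d}{ds}(1/V)\ge1/(2D^2)$ almost everywhere on that interval. Integrating gives equation 9, which is trivial when $V(t)=0$. Hence every limit point of $x(t)$ in the compact set $K$ minimizes $F$, and so $x(t)\to x^*$. □
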